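\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Collapse Thresholds for Endpoint Likelihoods\\ in Flow Matching on Tori and Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the flat torus $\T^d$ with $d\ge10$, give one point mass $1/d$ and spread the rest uniformly.
We show that Riemannian Gaussian variational flow matching, at its population optimum, sends all but a fraction $4/(d-2)$ of its samples to that point.
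The failure extends to every objective that predicts an endpoint, follows the geodesic towards it, and penalizes it by a sufficiently regular increasing function of distance, applied coordinatewise on tori.
Throughout, the base is uniform and the coupling is independent.
For a sufficiently narrow bump of mass $c/d$ on a uniform background, we compute the fraction of samples that the bump captures as $d\to\infty$.
This fraction is the same for all these objectives, and it equals one exactly when $c\ge1/e$.
For an atom on a uniform background on the sphere $\Sph^d$, the threshold has order $d^{-1/2}$.
Finally, for each objective we construct smooth positive densities on high-dimensional tori that concentrate near one point while the samples concentrate near its antipode.
The worst-case Wasserstein error on tori is therefore asymptotic to the diameter, on data that a compatible objective reproduces exactly.
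\end{abstract}

\section{Introduction}

Flow matching learns a velocity field from simple conditional paths joining noise to data \citep{lipman}.
Riemannian flow matching (RFM) takes these paths to be geodesics and regresses on their velocities \citep{chen}.
An alternative is to fit a likelihood to the endpoint of the path and move towards the fitted point \citep{eijkelboom}.
Its manifold version, Riemannian Gaussian variational flow matching (RG-VFM), minimizes the squared geodesic distance to the endpoint \citep{zaghen}.
In Euclidean space, the two approaches have the same optimum.

\citet{ng} showed that this agreement breaks down on manifolds.
They call an objective \emph{compatible} when its population optimum yields the marginal velocity field.
They prove that RG-VFM is incompatible by exhibiting a point of space and time on the circle where its optimal velocity is wrong, and they bound the local velocity error of a general likelihood.
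These theorems concern the field and leave the law of the samples open.
Many fields transport the base to the same distribution, and RG-VFM performs well in the material and protein experiments of \citet{zaghen}.
One might hope that incompatibility causes only a mild bias, or that a better endpoint loss would remove it.

We determine how far the negative result of \citet{ng} can be pushed.
We use a uniform base and independent coupling, as in their experiments on product tori, and study the sampler at the population optimum.
Our results hold for the class of distance-based endpoint losses in Section~\ref{sec:prelim}, which contains the Riemannian Gaussian, von Mises(--Fisher) and Laplace likelihoods.
Our contributions are as follows (Table~\ref{tab:summary}):
\begin{itemize}
\item We find the exact threshold at which a narrow bump on a uniform background on $\T^d$ captures almost all samples. It occurs at mass $1/(ed)$ for every loss in the class. We also find the limiting captured fraction below the threshold (Theorem~\ref{thm:torus}).
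\item We show that the worst-case sampling error on $\T^d$ is asymptotically as large as possible, in both total variation and Wasserstein distance. The data are products of copies of one smooth positive density. The samples land near the antipode of the data, in a set of exponentially small data mass (Theorem~\ref{thm:antipode}).
\item We show that collapse also occurs on a simply connected manifold. For an atom on a uniform background on $\Sph^d$, the threshold has order $d^{-1/2}$ (Theorem~\ref{thm:sphere}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Mass of a light region under the data and under the endpoint sampler. In the second and third rows, the remaining data mass is uniform. The last three rows are asymptotic in $d$.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Light region & Loss & Data mass & Sampler mass\\
\midrule
Atom on uniform $\T^d$, $d\ge10$ & RG-VFM & $1/d$ & $\ge1-4/(d-2)$\\
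Neighbourhood of a narrow bump on $\T^d$ & any admissible & $c/d$ & $\to\Psi(c)$, see \eqref{eq:Psi}\\
Neighbourhood of an atom on $\Sph^d$ & any admissible & $\gg d^{-1/2}$ & $\to1$\\
Ball antipodal to the data of Theorem~\ref{thm:antipode} & any admissible & $\le e^{-\gamma d}$ & $\ge1-e^{-\gamma d}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Riemannian flow matching.}
Let $\mathcal M$ be $\T^d=(\mathbb R/2\pi\mathbb Z)^d$ or the unit sphere $\Sph^d$ with $d\ge2$, and let $U$ be its uniform distribution.
Draw $x_0\sim U$ and $x_1\sim p_1$ independently.
Let $x_t\sim p_t$ be the point a fraction $t$ along the shortest geodesic between them.
A compatible objective recovers
\[
u_t(x)=\frac{1}{1-t}\,\E[\log_x(x_1)\mid x_t=x].
\]
On $\T^d$, given $x_1=z$, the point $x_t$ is uniform on the box
\[
B_t(z)=\{x:\dist(x_i,z_i)<(1-t)\pi\text{ for all }i\}.
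\]
Hence the posterior of $x_1$ given $x_t=x$ is $p_1$ conditioned on $B_t(x)$.
If $p_1$ has a smooth positive density, then $u_t(x)$ is the mean of $v\in[-\pi,\pi]^d$ under the weight $p_1(x+(1-t)v)$.
This field is smooth up to $t=1$, and its flow carries $U$ exactly to $p_1$.

\paragraph{Endpoint objectives.}
We call $\phi\in C^1[0,\pi]$ \emph{admissible} if $\phi(0)=0$, $\phi'>0$ on $(0,\pi)$, and $\phi(s)\ge c_0s^\beta$ for some $c_0>0$ and $\beta\ge1$.
We write $L=\max\phi'$.
The network predicts $\mu=\mu_t(x_t)\in\mathcal M$ and is trained with the loss
\[
\ell(\mu,x_1)=\sum_{i=1}^d\phi\big(\dist(\mu_i,(x_1)_i)\big)\ \text{ on }\T^d,
\qquad
\ell(\mu,x_1)=\phi\big(\dist(\mu,x_1)\big)\ \text{ on }\Sph^d.
\]
Its velocity is $\log_x(\mu_t(x))/(1-t)$.
The choice $\phi(s)=s^2$ is RG-VFM.
The choices $1-\cos s$ and $s$ give von Mises(--Fisher) and Laplace likelihoods.
At the population optimum, $\mu_t(x)$ minimizes the posterior risk $\E[\ell(\mu,x_1)\mid x_t=x]$.
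A time-dependent scale in the likelihood does not affect this minimizer.

\paragraph{Sample paths.}
Minimizers may be nonunique and may jump, so we allow every resolution of ties.
A \emph{sample path} is a locally absolutely continuous curve $x\colon[0,1)\to\mathcal M$ such that, for almost every $t$,
\begin{equation}\label{eq:inclusion}
(1-t)\,\dot x(t)\in\operatorname{conv}\{\log_{x(t)}\mu:\ \mu\text{ minimizes the posterior risk at }(x(t),t)\},
\end{equation}
where all shortest geodesics are allowed in the logarithm.
When the risk is continuous in $(x,t,\mu)$, the right side is upper semicontinuous with compact convex values.
Solutions then exist, and they include the Filippov solutions of every population-optimal field \citep{filippov}.
This covers our three theorems. The paths in Proposition~\ref{prop:example} stay in an open region where the field is continuous.
The sampler draws $x(0)\sim U$ and follows any measurably chosen sample path.
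Our estimates hold for all such choices.

On the sphere, the posterior is supported within distance $(1-t)\pi$ of $x$.
Any $\mu$ further than $2(1-t)\pi$ from $x$ is therefore a worse prediction than $x$ itself.
The same holds in each coordinate of the torus, where the risk is minimized coordinatewise.
Thus
\begin{equation}\label{eq:speed}
|\dot x|\le2\pi\ \text{ on }\Sph^d,\qquad |\dot x_i|\le2\pi\ \text{ on }\T^d,
\end{equation}
and the sample $x(1)=\lim_{t\to1}x(t)$ exists.

\section{Collapse of endpoint objectives}

\subsection{A motivating example: one atom on a uniform background}\label{sec:example}

For RG-VFM and a single atom, the calculation is explicit.

\begin{proposition}\label{prop:example}
Let $d\ge10$ and $p_1=(1-\frac1d)U+\frac1d\delta_0$ on $\T^d$. For $\phi(s)=s^2$,
\[
\Prob\big(x(1)=0\big)\ge1-\frac4{d-2}.
\]
\end{proposition}

At $d=400$, the largest torus in the sample-quality experiments of \citet{ng}, a point with $0.25\%$ of the data receives at least $98.9\%$ of the samples.

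We first introduce notation used for all our results on tori.
For one coordinate, put
\[
y=\dist(x_i,0),\qquad h=\pi-\frac{y}{1-t},\qquad a=(1-t)\pi,\qquad b=t\pi.
\]
We call $h$ the \emph{margin}.
The origin belongs to $B_t(x)$ exactly when all margins are positive, and the initial margins are independent and uniform on $[0,\pi]$.
We measure predictions in the \emph{local frame}, which places $x_i$ at $0$ and the origin at $+y$.
For $0<y<\pi$, \eqref{eq:inclusion} gives
\begin{equation}\label{eq:margin}
\dot y=-\frac{\bar\mu}{1-t},\qquad \dot h=\frac{\bar\mu-y}{(1-t)^2},
\end{equation}
where $\bar\mu\in[-\pi,\pi]$ is a convex combination of minimizers.
On the set of times where $y=0$ or $y=\pi$, we have $\dot y=0$ almost everywhere.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
While all margins are positive, the posterior of one coordinate is $w\delta_y+(1-w)\mathrm{Unif}[-a,a]$, with $(1-w)/w=(d-1)(1-t)^d$.
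The relevant ratio is
\begin{equation}\label{eq:r}
r=\frac{1-w}{w}\cdot\frac{t}{1-t}.
\end{equation}
Here $r=(d-1)t(1-t)^{d-1}\le(1-1/d)^d\le1/e$.

Reflecting a negative prediction leaves the risk of the uniform part unchanged and, if $y>0$, brings the prediction closer to the atom.
We may therefore take $\mu\in[0,\pi]$.
There the derivative of the risk is
\[
2w\big[\mu-y+r\min\{a\mu/b,\ \pi-\mu\}\big].
\]
This is strictly increasing because $r<1$.
The unique minimizer satisfies $0\le y-\mu\le r(\pi-\mu)$, so
\begin{equation}\label{eq:lag}
0\le y-\mu\le\sigma r(\pi-y),\qquad \sigma=(1-1/e)^{-1}.
\end{equation}
Since $\pi-y=\pi t+(1-t)h$, equation \eqref{eq:margin} yields
\[
\dot h\ge-\frac{\sigma r}{1-t}\,h-\frac{\sigma\pi tr}{(1-t)^2},
\qquad\text{where}\quad
\int_0^1\frac{r\dd t}{1-t}=\frac1d,\quad
\int_0^1\frac{tr\dd t}{(1-t)^2}=\frac{2}{d(d-2)}.
\]
By an integrating factor, all margins stay positive if they all start above $2\pi\sigma e^{\sigma/d}/(d(d-2))$.
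This condition fails with probability at most $2\sigma e^{\sigma/d}/(d-2)\le4/(d-2)$.
When it holds, $y<(1-t)\pi$ in every coordinate for all $t<1$, so $x(1)=0$.
\end{proof}

The true velocity towards the atom is $wy/(1-t)$, which is small while the atom is unlikely.
The endpoint prediction behaves differently.
The uniform background holds it near $x$ with a force of order only $t$, so the atom controls the prediction whenever $w$ is much larger than $t$.
The sample then travels towards the atom at nearly full speed, and this makes the atom more likely.

The average velocity error gives little warning of the collapse.
Outside $B_t(0)$, both the optimal and the true velocity vanish.
Inside, \eqref{eq:lag} bounds their difference in each coordinate by $2\pi r/(1-t)+\pi(1-w)$, and $(1-w)\,p_t(B_t(0))\le(1-t)^d$.
The mean squared error per coordinate along the training path is thus at most
\[
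8\pi^2\int_0^1\frac{r^2\dd t}{(1-t)^2}+2\pi^2\int_0^1(1-t)^d\dd t=O(1/d).
\]

\subsection{The threshold on tori}

Neither the squared distance nor the singularity of the atom is responsible.
For $0<c<1/e$, let $s_-(c)<s_+(c)$ be the two solutions of $se^{-s}=c$, and define
\begin{equation}\label{eq:Psi}
\Psi(c)=\begin{cases}
0,&c=0,\\
s_-(c)/s_+(c),&0<c<1/e,\\
1,&1/e\le c\le\infty.
\end{cases}
\end{equation}
On the torus, write $\|x\|_\infty=\max_i\dist(x_i,0)$.

\begin{theorem}\label{thm:torus}
Fix an admissible $\phi$ with exponent $\beta$.
Let $\nu_d$ be any continuous probability density on $\T^d$ supported in $\{\|x\|_\infty\le\kappa_d\}$, where $\kappa_d=o(d^{-\beta})$.
Let $p_1=(1-\eps_d)U+\eps_d\nu_d$, with $0<\eps_d<1$ and $d\eps_d\to c\in[0,\infty]$.
Then, for every fixed $\rho\in(0,\pi)$,
\[
\lim_{d\to\infty}\Prob\big(\|x(1)\|_\infty\le\rho\big)=\Psi(c).
\]
\end{theorem}
\begin{proof}
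See Appendix~\ref{app:torus}.
\end{proof}

Under the data, this event has probability at most $\eps_d+(\rho/\pi)^d$.
So for every $0<c<\infty$, the sampler inflates the mass of the bump by a factor of order $d$.
Changing $\phi$ moves neither the threshold nor the limit.

The formula has a simple interpretation.
At time $t=s/d$, the ratio \eqref{eq:r} is close to $se^{-s}/c$.
Coordinates near the boundary of the box keep pace with it when this ratio is below one, and stand still when it is above one.
They therefore pause for a time $(s_+-s_-)/d$.
The probability that no coordinate leaves the box during the pause tends to $e^{-(s_+-s_-)}=s_-/s_+$.

\subsection{The largest possible sampling error}

Once a light component has captured the sampler through a few coordinates, it also controls all the others.
We use this to send the samples as far from the data as the torus allows.
Let $D=\pi\sqrt d$ be the diameter of $\T^d$, and let $\boldsymbol\pi=(\pi,\dots,\pi)$ be the antipode of the origin.

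\begin{theorem}\label{thm:antipode}
Fix an admissible $\phi$ and $\eta\in(0,\frac12)$.
There are $\gamma>0$, an integer $d_*$ and a smooth positive density $p_*$ on $\T^{d_*}$ with the following property.
Let $p_1$ be the product of $\lfloor d/d_*\rfloor$ copies of $p_*$ and the uniform density on the remaining coordinates of $\T^d$.
For all sufficiently large $d$,
\[
p_1\big(\{z:\dist(z,\boldsymbol\pi)\le\eta D\}\big)\ge1-e^{-\gamma d},
\qquad
\Prob\big(\dist(x(1),0)\le\eta D\big)\ge1-e^{-\gamma d}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:antipode}.
\end{proof}

The two balls are at distance $(1-2\eta)D$.
Writing $\hat p_1$ for the law of $x(1)$, we obtain
\[
\mathrm{TV}(\hat p_1,p_1)\ge1-2e^{-\gamma d},
\qquad
W_1(\hat p_1,p_1)\ge(1-2\eta)(1-2e^{-\gamma d})\,D.
\]
Since $\eta$ is arbitrary and $W_q\ge W_1$, for every $q\ge1$ we have
\[
\lim_{d\to\infty}\ \sup_{p_1\text{ smooth and positive}}\ \frac{W_q(\hat p_1,p_1)}{D}=1.
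\]
No sampler can have a larger error, and a compatible objective has error zero on each of these distributions.
The density $p_*$ does not depend on $d$, so this example needs no features that shrink with the dimension.

\subsection{The threshold on spheres}

The torus is flat, and the threshold $1/(ed)$ comes from the sharp boundary of its boxes.
On the sphere, the posterior odds of a sample heading for an atom grow like $e^{\Theta(dt^2)}$ at small times, in place of $e^{dt}$.
The threshold changes accordingly.

\begin{theorem}\label{thm:sphere}
Fix an admissible $\phi$, and let $p_1=(1-\eps_d)U+\eps_d\delta_z$ on $\Sph^d$, with $0<\eps_d<1$. As $d\to\infty$:
\begin{enumerate}
\item[(i)] if $\eps_d\sqrt d\to\infty$, then $\dist(x(1),z)\to0$ in probability;
\item[(ii)] if $\eps_d\sqrt d\to0$, then $\dist(x(1),x(0))\to0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sphere}.
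\end{proof}

Above the threshold, the sampler collapses onto the atom.
Below it, almost all samples stay near their starting points, at distance about $\pi/2$ from the atom.

\section{Limitations}

Our results concern exact integration at the population optimum, with a uniform base and independent coupling.
We report no experiments, and a trained network need not reach this optimum.
The three theorems are asymptotic in the dimension, and we have not optimized the constants in Theorem~\ref{thm:antipode}.
Theorem~\ref{thm:torus} requires a bump that narrows with $d$, and Theorem~\ref{thm:sphere} leaves the window $\eps_d\asymp d^{-1/2}$ open.
We do not treat losses that couple the coordinates of the torus, decoders that use a learned concentration, or the variant of RG-VFM whose paths run through the ambient space.
The results also do not apply to networks that output an endpoint but are trained with the RFM velocity loss.

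\section{Related Work}

The closest work is \citet{ng}, who discovered the incompatibility of RG-VFM and identified the role of the Fr\'echet mean.
Their counterexample uses a base with two modes on the circle, and they measure its effect on samples empirically.
We prove statements about the generated law, for a uniform base and for every admissible loss.
On the compatible side, \citet{guan} give total variation guarantees for RFM.
\citet{zhou} constructs Euclidean fields with small estimation error whose discretized samplers fail in Wasserstein distance.
Our fields are the exact optima of a training objective, and they fail in continuous time.

Guidance is another source of drift that differs from the marginal velocity.
Its effects on mixtures and on diversity are analysed by \citet{wu}, \citet{chidambaram} and \citet{pfrommer}.
The early choice of a mixture component in high dimension is the speciation phenomenon studied by \citet{biroli}.
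In Euclidean space, \citet{heilmann} study flow matching with an unsquared distance loss, whose optimum is a geometric median, including its behaviour under contamination.

Our mixtures follow the contamination model of \citet{huber}.
The dependence of the circular Fr\'echet function on the mass near the antipode is well known \citep{hotz}.
Lemma~\ref{lem:coordinate} uses this dependence for the arc that the posterior excludes.

\section{Conclusion}

For distance-based endpoint objectives, incompatibility can decide where almost every sample goes.
On a uniform background in high dimension, a narrow mode captures the sampler once its mass exceeds $1/(ed)$ on the torus, and an atom does so once its mass is much larger than $d^{-1/2}$ on the sphere.
On tori, smooth data can make the sampling error approach the diameter.
These conclusions hold for every admissible penalty.
To avoid them in this setting, a method must change more than the function of distance that it minimizes.

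\appendix
\section{Proofs}

Appendix~\ref{app:lemmas} collects estimates for one coordinate of the torus.
Appendices~\ref{app:torus}--\ref{app:sphere} prove the three theorems in order.
Statements about derivatives along a sample path hold for almost every time.

\subsection{Estimates for one coordinate}\label{app:lemmas}

We work in the local frame of Section~\ref{sec:example}, with $0<t<1$.
The function $\Phi(s)=\phi(\dist(s,0))$ is even, $2\pi$-periodic and $L$-Lipschitz.
A marginal posterior $q$ has risk $F(\mu)=\int\Phi(\mu-\zeta)\,q(\mathrm d\zeta)$.
We repeatedly use
\begin{equation}\label{eq:reflect}
\dist(\mu,\zeta)<\dist(\mu,-\zeta)\qquad\text{for }\mu,\zeta\in(0,\pi).
\end{equation}

\begin{lemma}\label{lem:reflect}
Suppose $q=q_0+q_+$, where $q_0$ is a symmetric measure with a density and $q_+$ is a nonzero measure on $(0,\pi)$.
Then every minimizer of $F$ lies in $(0,\pi)$.
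\end{lemma}
\begin{proof}
By \eqref{eq:reflect}, $F(\mu)<F(-\mu)$ for $\mu\in(0,\pi)$.
Since $q$ has no atom at $0$ or $\pi$, dominated convergence shows that $F$ is differentiable at both points.
The contribution of $q_0$ to these derivatives vanishes by symmetry. Hence
\[
F'(0)=-\int\phi'(\zeta)\dd q_+<0,\qquad F'(\pi)=\int\phi'(\pi-\zeta)\dd q_+>0,
\]
and neither point is a minimizer.
\end{proof}

The next two lemmas concern marginal posteriors of the form
\begin{equation}\label{eq:form}
q=w\nu'+(1-w)\,\mathrm{Unif}[-a,a],\qquad 0\le w<1,
\end{equation}
where the probability measure $\nu'$ is supported within distance $\kappa$ of $y$.
We define $r\in(0,\infty]$ by \eqref{eq:r}.

\begin{lemma}\label{lem:coordinate}
Let $\mu\in[-\pi,\pi]$ minimize the risk of \eqref{eq:form}.
\begin{enumerate}
\item[(a)] If $w=0$, then $\mu=0$.
\item[(b)] If $r<1$, then $(1-r)\,\phi(\dist(\mu,y))\le L\big(2\kappa+r(\pi-y+\pi t)\big)$.
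\item[(c)] If $r>1$, then $(1-1/r)\big(\phi(\pi)-\phi(\pi-|\mu|)\big)\le2L(\kappa+\pi-y+\pi t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $w=0$, the risk is even and has derivative $[\Phi(\mu+a)-\Phi(\mu-a)]/(2a)$.
This is positive on $(0,\pi)$ by \eqref{eq:reflect}, which proves (a) and the case $r=\infty$ of (c).

Now let $w>0$.
The integral of $\Phi(\mu-\cdot)$ over the whole circle is independent of $\mu$, and the complement of $[-a,a]$ is the arc of half-width $b$ about $\pi$.
Thus $F=\text{const}+w(F_1-rF_2)$, where
\[
F_1(\mu)=\int\Phi(\mu-\zeta)\,\nu'(\mathrm d\zeta),\qquad
F_2(\mu)=\frac1{2b}\int_{-b}^b\Phi(\mu-\pi-\zeta)\dd\zeta.
\]
The Lipschitz bound gives
\[
|F_1(\mu)-\Phi(\mu-y)|\le L\kappa,\quad
|F_2(\mu)-\Phi(\mu-\pi)|\le L\pi t,\quad
|\Phi(\mu-y)-\Phi(\mu-\pi)|\le L(\pi-y).
\]
Comparing the minimizer with $y$, we get
\[
(1-r)\Phi(\mu-y)-L\kappa-rL(\pi-y+\pi t)\le F_1(\mu)-rF_2(\mu)\le F_1(y)\le L\kappa,
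\]
which is (b).
If $r>1$, the function $F_1/r-F_2$ differs from $-(1-1/r)\Phi(\cdot-\pi)$ by at most $L(\kappa+\pi-y+\pi t)$ everywhere.
Comparing the minimizer with $0$ gives (c).
\end{proof}

\begin{lemma}\label{lem:margin}
Let $0<\tau<\frac12$ and $\kappa<\pi\tau/2$.
Consider a coordinate of a sample path whose marginal posterior is \eqref{eq:form} with $w>0$.
At times $t\le1-\tau$ with $\kappa/\tau<h\le\pi/2$, we have $\dot h\ge-\pi/(1-t)$.
If also $r<1$, then
\begin{equation}\label{eq:fine}
\dot h\ge-\frac1{(1-t)^2}\left(\frac{L\big(2\kappa+r(\pi-y+\pi t)\big)}{c_0(1-r)}\right)^{1/\beta}.
\end{equation}
In particular, for a constant $C_\tau$ depending only on $\tau$ and $\phi$,
\begin{equation}\label{eq:coarse}
\dot h\ge-C_\tau\big(\kappa^{1/\beta}+r^{1/\beta}\big)\qquad\text{if }r\le\tfrac12.
\end{equation}
\end{lemma}
\begin{proof}
The assumptions give $\kappa<y<(1-t)\pi-\kappa$, so $\nu'$ is supported in $(0,\pi)$.
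By Lemma~\ref{lem:reflect}, all minimizers lie in $(0,\pi)$.
Thus $\bar\mu>0$ in \eqref{eq:margin}, which gives the first bound.
Moreover $\dist(\mu,y)=|\mu-y|$ for every minimizer.
Lemma~\ref{lem:coordinate}(b) and $\phi(s)\ge c_0s^\beta$ now give \eqref{eq:fine}, and \eqref{eq:coarse} follows.
\end{proof}

We apply Lemma~\ref{lem:margin} to the truncated margin $\bar h=\min\{h,\pi/2\}$, whose derivative vanishes almost everywhere on $\{h\ge\pi/2\}$.
We also use two crude bounds that follow from $|\dot y|\le\pi/(1-t)$ and hold for every posterior:
\begin{equation}\label{eq:crude}
\dot h\le\frac{\pi-y}{(1-t)^2},\qquad |\dot h|\le3\pi\quad\text{for }t\le\tfrac1{10}.
\end{equation}

\subsection{The threshold on tori}\label{app:torus}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
We drop the subscripts on $\eps,\nu,\kappa$.
Every coordinate has a marginal posterior of the form \eqref{eq:form}, with
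\[
r=\frac{r_0(t)}{\nu(B_t(x))}\ge r_0(t),\qquad r_0(t)=\frac{1-\eps}{\eps}\,t(1-t)^{d-1}.
\]
If $t\le1-\tau$ and all margins exceed $\kappa/\tau$, the box contains the support of $\nu$, so $r=r_0$.
As $d\to\infty$, we have $r_0(s/d)\to se^{-s}/c$ in $[0,\infty]$, uniformly on compact subsets of $(0,\infty)$.

Let $\Delta$ be the length of $\{s>0:se^{-s}\ge c\}$.
For $0<c<1/e$, it equals $s_+-s_-$, and $s_+e^{-s_+}=s_-e^{-s_-}$.
Hence $e^{-\Delta}=\Psi(c)$, and this identity also holds for the other values of $c$.
Put
\[
H=\frac d\pi\min_ih_i(0),\qquad\text{so that}\quad\Prob(H>s)=(1-s/d)^d\to e^{-s}.
\]
We show that $H>\Delta$ leads to capture and $H<\Delta$ to escape, up to an arbitrarily small tolerance.
All error terms are uniform over the initial points and sample paths under consideration.

\emph{Capture.}
Let $c>0$, fix $\delta>0$ and $\tau=\rho/(3\pi)$, and suppose $H>\Delta+\delta$.
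Let $T$ be the first time at which a margin falls to $\kappa/\tau$, or $T=1-\tau$ if there is no earlier such time.
Before $T$ we have $r=r_0$.

Since $c>0$, there is a constant $C$ with $r_0(s/d)\le Cse^{-s/2}$ for all large $d$.
Choose $S$ so that this bound is at most $\frac12$ for $s\ge S$, and so that
\[
C_\tau\int_S^\infty\big(Cse^{-s/2}\big)^{1/\beta}\dd s\le\frac{\pi\delta}8.
\]
We have $\kappa^{1/\beta}=o(1/d)$.
By \eqref{eq:coarse}, each truncated margin therefore decreases by at most $\pi\delta/(4d)$ between times $S/d$ and $T$.

It remains to consider $t\le\min\{S/d,T\}$.
By \eqref{eq:crude}, a margin that starts above $\pi(\Delta+\delta+3S)/d$ stays above $\pi(\Delta+\delta)/d$.
Every other coordinate has $h=O(1/d)$ and $\pi-y=O(1/d)$ throughout this interval.
For such a coordinate, Lemma~\ref{lem:margin} bounds $-\dot h(s/d)$ by $\pi+o(1)$ for all $s$.
The bound \eqref{eq:fine} improves this to $o(1)$ at each $s$ with $se^{-s}<c$.
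By bounded convergence, the margin decreases by at most $\pi(\Delta+o(1))/d$.

Together, these estimates keep all margins above $\pi\delta/(2d)$ up to time $T$, for large $d$.
This exceeds $\kappa/\tau$, so $T=1-\tau$.
Then $\|x(1-\tau)\|_\infty\le\pi\tau$, and \eqref{eq:speed} gives $\|x(1)\|_\infty\le3\pi\tau=\rho$.
Letting $\delta\to0$, we obtain
\[
\liminf_{d\to\infty}\Prob(\|x(1)\|_\infty\le\rho)\ge e^{-\Delta}.
\]
This bound is trivial when $c=0$, and it completes the proof when $c\ge1/e$.

\emph{Escape.}
Let $c<1/e$.
Fix $0<s_1<s_2$ with $se^{-s}>c$ on $[s_1,s_2]$, fix $\delta>0$, and suppose $H<s_2-s_1-\delta$.
Follow the coordinate with the smallest initial margin.
By \eqref{eq:speed}, it has $\pi-y=O(1/d)$ on $[0,s_2/d]$.
By \eqref{eq:crude}, its margin increases by at most $O(d^{-2})$ on $[0,s_1/d]$.

On $[s_1/d,s_2/d]$, the ratio $r\ge r_0$ exceeds a fixed constant greater than one.
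Lemma~\ref{lem:coordinate}(c) and the strict monotonicity of $\phi$ give $|\mu|=o(1)$ for every minimizer.
Hence $\dot y=o(1)$ and $\dot h=-\pi+o(1)$ on this interval.
For large $d$, it follows that
\[
h(s_2/d)\le\frac\pi d\big(H-(s_2-s_1)+o(1)\big)\le-\frac{\pi\delta}{2d}.
\]
Since $\kappa=o(1/d)$, we now have $y>(1-t)\pi+\kappa$ at $t=s_2/d$.

Wherever this strict inequality holds, $w=0$, and Lemma~\ref{lem:coordinate}(a) makes the velocity vanish in every coordinate.
The inequality then persists as $t$ increases, so the path is constant from time $s_2/d$ onwards.
Thus $\|x(1)\|_\infty\ge\pi-O(1/d)>\rho$, and
\[
\limsup_{d\to\infty}\Prob(\|x(1)\|_\infty\le\rho)\le e^{-(s_2-s_1-\delta)}.
\]
Letting $\delta\to0$ and $s_2-s_1\to\Delta$ finishes the proof.
\end{proof}

\subsection{Samples at the antipode of the data}\label{app:antipode}

\begin{proof}[Proof of Theorem~\ref{thm:antipode}]
\emph{Step 1: the density.}
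Put $\tau=\eta^2/14$, and fix an integer $N\ge1/\tau$.
Let $Q$ and $P$ be the von Mises laws on the circle with densities proportional to $e^{K\cos\zeta}$ and $e^{-K\cos\zeta}$.
They concentrate at $0$ and $\pi$ as $K\to\infty$.
Fix $K$ so large that
\begin{equation}\label{eq:K}
\int\dist(\zeta,0)^2\dd Q\le\pi^2\tau,\qquad
\frac{\int\dist(\zeta,0)\dd Q}{Q((-\tau^2,\tau^2))}\le\frac{\phi(\tau^3)}{4L}.
\end{equation}
Let $k$ be a large integer, to be fixed at the end of Step 4. Set
\[
n=Nk,\qquad d_*=k+n,\qquad \eps=t_1=k^{-1/2},\qquad\kappa=k^{-2\beta}.
\]
Choose a smooth density $\nu$ on $\T^k$ supported in $\{\|x\|_\infty\le\kappa\}$, and define
\[
p_*=(1-\eps)\,U\otimes P^{\otimes n}+\eps\,\nu\otimes Q^{\otimes n}\qquad\text{on }\T^k\times\T^n.
\]
This density is smooth and positive.
We call the first $k$ coordinates \emph{triggers} and the other $n$ \emph{followers}.
For $\eps\le\tau$, the first condition in \eqref{eq:K} gives
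\begin{equation}\label{eq:data}
\E_{z\sim p_*}\dist(z,\boldsymbol\pi)^2\le\pi^2(\eps d_*+k+\tau n)\le3\tau\pi^2d_*.
\end{equation}

\emph{Step 2: the posterior.}
Let $I_t(\xi)$ be the open arc of half-width $a=(1-t)\pi$ about $\xi$. Put
\[
\lambda_t(\xi)=\log\frac{Q(I_t(\xi))}{P(I_t(\xi))},\qquad
\Lambda(t)=\sum_{j\text{ follower}}\lambda_t(x_j(t)).
\]
The function $\lambda_t$ is even, and \eqref{eq:reflect} shows that it is nonincreasing on $[0,\pi]$.
It satisfies $|\lambda_t|\le2K$.
Since $\lambda_t(\xi+\pi)=-\lambda_t(\xi)$, it has mean zero under the uniform law.

It is also $C_Kt$-Lipschitz, with $C_K$ depending only on $K$.
Indeed, if $f$ is the density of $Q$, the ends of the arc are at distance $2\min\{a,b\}$, so
\[
\big|\partial_\xi\log Q(I_t(\xi))\big|=\frac{|f(\xi+a)-f(\xi-a)|}{Q(I_t(\xi))}
\le\frac{\operatorname{Lip}f}{\min f}\cdot\frac{\min\{a,b\}}a\le2t\,\frac{\operatorname{Lip}f}{\min f},
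\]
and the same bound holds for $P$.

Let $w$ be the posterior weight of the light component.
While $t\le1-\tau$ and all trigger margins exceed $\kappa/\tau$,
\begin{equation}\label{eq:odds}
\frac{1-w}w=\frac{1-\eps}\eps\,(1-t)^ke^{-\Lambda(t)}.
\end{equation}
Each trigger has a marginal posterior of the form \eqref{eq:form}.
Each follower has marginal posterior $wQ(\cdot\mid I)+(1-w)P(\cdot\mid I)$, where $I=I_t(x_j)$.

Let $\mathcal E\subset\T^{d_*}$ be the set of initial points with three properties:
\begin{enumerate}
\item[(E1)] every trigger margin is at least $\pi\tau/k$;
\item[(E2)] the empirical law of the followers is within $k^{-1/4}$ of the uniform law in $W_1$;
\item[(E3)] at least $(1-\tau)n$ followers have margin at least $3\tau$.
\end{enumerate}
Property (E1) fails with probability at most $\tau$.
The expected distance in (E2) is $O(n^{-1/2})$, as one sees by integrating the difference of distribution functions.
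Property (E3) holds with probability tending to one because $3\tau/\pi<\tau$.
Hence $U(\mathcal E)\ge1-2\tau$ for large $k$.

Fix any sample path starting in $\mathcal E$.
By (E2), \eqref{eq:speed} and the properties of $\lambda_t$, for all $s\le t_1$ and $t<1$,
\begin{equation}\label{eq:initial}
\sum_j\lambda_t(x_j(s))\ge-C_Kt\,n\big(k^{-1/4}+2\pi t_1\big)\ge-\frac{kt}8,
\end{equation}
once $k$ is large.
In particular, $\Lambda(t)\ge-kt/8$ for $t\le t_1$.

\emph{Step 3: the light component takes over.}
Let $T$ be the first time at which a trigger margin falls to $\kappa/\tau$, or at which $t\ge t_1$ and $\Lambda(t)=-kt/4$.
Set $T=1-\tau$ if there is no earlier such time.
Before $T$, equation \eqref{eq:odds} gives, for $k\ge4$,
\begin{equation}\label{eq:takeover}
\frac{1-w}w\le\sqrt k\,e^{-3kt/4},\qquad r\le\sqrt k\,t\,e^{-kt/2}\le\frac12.
\end{equation}
By \eqref{eq:coarse}, each truncated trigger margin decreases by at most
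\[
C_\tau\Big(k^{-2}+k^{-1-1/(2\beta)}\int_0^\infty(se^{-s/2})^{1/\beta}\dd s\Big)=o(1/k).
\]
By (E1), the trigger margins stay above $\pi\tau/(2k)>\kappa/\tau$ up to time $T$.

For $t_1\le t\le T$ and large $k$, the first bound in \eqref{eq:takeover} is less than $e^{-4K}$.
In the original angular coordinate, the posterior density of a follower on $I$ is proportional to
\[
e^{K\cos\zeta}+\vartheta e^{-K\cos\zeta},\qquad
\vartheta=\frac{1-w}w\cdot\frac{Q(I)}{P(I)}<e^{-2K}.
\]
This is a strictly increasing function of $\cos\zeta$.
Pass to the local frame of a follower with $0<y<\pi$.
By \eqref{eq:reflect}, the density at each offset in $(0,a)$ exceeds the density at the opposite offset.
Lemma~\ref{lem:reflect} therefore places every minimizer in $(0,\pi)$.

It follows that the distance of each follower from the origin is nonincreasing on $[t_1,T]$.
The monotonicity of $\lambda_t$ and \eqref{eq:initial} give
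\[
\Lambda(t)\ge\sum_j\lambda_t(x_j(t_1))\ge-\frac{kt}8\qquad(t_1\le t\le T).
\]
Neither stopping condition can occur, so $T=1-\tau$.

\emph{Step 4: most coordinates reach the origin.}
By \eqref{eq:takeover}, we may take $k$ so large that $\pi(1-w)\le\phi(\tau^3)/(4L)$ on $[t_1,1-\tau]$.
Suppose a follower has $h\ge\tau$ at such a time.
Then $I$ contains $(-\tau^2,\tau^2)$.
By \eqref{eq:K}, its posterior mean distance from the origin is at most $M=\phi(\tau^3)/(2L)$.

In the local frame, the risk differs from $\Phi(\cdot-y)$ by at most $LM$.
Every minimizer thus has $\phi(\dist(\mu,y))\le2LM=\phi(\tau^3)$.
When $y>0$, Step 3 gives $\mu\in(0,\pi)$, and so $|\mu-y|\le\tau^3$.
Equation \eqref{eq:margin} yields $\dot h\ge-\tau$, which also holds almost everywhere on $\{y=0\}$.

A follower with $h(0)\ge3\tau$ has $h(t_1)\ge2\tau$ for large $k$, by \eqref{eq:crude}.
It therefore keeps $h>\tau$ until time $1-\tau$.
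All such followers and all triggers have $y(1-\tau)\le\pi\tau$, hence $y(1)\le3\pi\tau$.
By (E3), every sample path starting in $\mathcal E$ satisfies
\begin{equation}\label{eq:block}
\dist(x(1),0)^2\le(\tau+9\tau^2)\pi^2d_*\le10\tau\pi^2d_*.
\end{equation}
Now fix $k$ large enough for all the estimates above.

\emph{Step 5: products.}
Let $m=\lfloor d/d_*\rfloor$, and let $p_1$ be as in the theorem.
The posterior factorizes over the blocks, and the loss is a sum over coordinates.
Each block of a sample path for $p_1$ is therefore a sample path for $p_*$.

By Hoeffding's inequality, at most $3\tau m$ blocks start outside $\mathcal E$, except with probability $e^{-2\tau^2m}$.
For $d\ge d_*/\tau$, \eqref{eq:block} then gives
\[
\dist(x(1),0)^2\le(10\tau+3\tau+\tau)\pi^2d=\eta^2D^2,
\]
where the last $\tau$ accounts for the leftover coordinates.
Likewise, \eqref{eq:data} and Hoeffding's inequality show that $z\sim p_1$ satisfies $\dist(z,\boldsymbol\pi)^2\le5\tau\pi^2d\le\eta^2D^2$, except with probability $e^{-2\tau^2m}$.
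Since $m\ge d/(2d_*)$, the theorem holds with $\gamma=\tau^2/d_*$.
\end{proof}

\subsection{The threshold on spheres}\label{app:sphere}

Let $\theta$ have density proportional to $\sin^{d-1}\theta$ on $[0,\pi]$.
Given $x_1=z$, the distance $y=\dist(x_t,z)$ has the law of $(1-t)\theta$.
Put $\alpha=y/(1-t)$ and $\psi(s)=-\log\sin s$.
The conditional density $k_t$ of $x_t$ relative to $U$ vanishes for $\alpha\ge\pi$, and otherwise
\begin{equation}\label{eq:kernel}
\log k_t=-\log(1-t)+(d-1)\big(\psi(y)-\psi(\alpha)\big),
\end{equation}
extended by continuity at $y=0$.
Since $\psi''=1/\sin^2$,
\begin{equation}\label{eq:psi}
\psi(s)\ge\tfrac12(s-\tfrac\pi2)^2\ \text{ on }(0,\pi),\qquad
\psi(s)\le(s-\tfrac\pi2)^2\ \text{ on }[\tfrac\pi4,\tfrac{3\pi}4].
\end{equation}

The kernel $k_t$ is symmetric in its two points.
For uniform data, the posterior at $x$ is therefore the law of $Z_t=\exp_x((1-t)\theta\omega)$, where $\omega$ is an independent uniform unit tangent vector.
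For the mixture, the posterior risk is proportional to
\begin{equation}\label{eq:sphere-risk}
R\,\phi(\dist(\mu,z))+G_t(\mu),\qquad
R=\frac{\eps k_t}{1-\eps},\qquad G_t(\mu)=\E\,\phi(\dist(\mu,Z_t)).
\end{equation}
The point $Z_0$ is uniform and $\dist(Z_t,Z_0)\le\pi t$.
Hence $G_0$ is constant and $|G_t-G_0|\le\pi Lt$.
We also need a lower bound of order $t$ on the preference of the background for $x$.

\begin{lemma}\label{lem:gap}
For each $\rho\in(0,\pi)$ there is $c_\rho>0$ such that, for all sufficiently large $d$,
\[
G_t(\mu)-G_t(x)\ge c_\rho t\qquad\text{whenever }0<t<1\text{ and }\dist(\mu,x)\ge\rho.
\]
\end{lemma}
\begin{proof}
Put $s=\langle\mu,x\rangle$ and $g=\phi\circ\arccos$, which is strictly decreasing.
Then $G_t(\mu)=\E\,g(\langle\mu,Z_t\rangle)$, with
\[
\langle\mu,Z_t\rangle=s\cos((1-t)\theta)+\langle\mu,\omega\rangle\sin((1-t)\theta).
\]
As $d\to\infty$, we have $\theta\to\pi/2$ in probability, and $\E\langle\mu,\omega\rangle^2\le1/d$ for every $\mu$.

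The function $t\mapsto g(\langle\mu,Z_t\rangle)$ is always $\pi L$-Lipschitz.
When $t$, $\theta-\pi/2$ and $\langle\mu,\omega\rangle$ are small, its derivative is
\[
g'(\langle\mu,Z_t\rangle)\,\theta\,\big[s\sin((1-t)\theta)-\langle\mu,\omega\rangle\cos((1-t)\theta)\big],
\]
which is uniformly close to $-\frac\pi2\phi'(\frac\pi2)s$.
Integrate in time, take expectations, and subtract the same expression for $\mu=x$.
This gives
\[
G_t(\mu)-G_t(x)=t\big[\tfrac\pi2\phi'(\tfrac\pi2)(1-s)+o(1)\big],
\]
uniformly in $\mu$ as $t\to0$ and $d\to\infty$ jointly.
Since $s\le\cos\rho$, the claim follows for $t\le t_0$ and large $d$, with some $t_0>0$ independent of $d$.

For the remaining times, $G_t(\mu)\to g(s\sin(\pi t/2))$ uniformly in $(t,\mu)$.
The limiting difference $g(s\sin(\pi t/2))-g(\sin(\pi t/2))$ has a positive minimum over $t\in[t_0,1]$ and $s\in[-1,\cos\rho]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
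Fix $A>0$ and $0<\tau\le\frac18$.
We consider initial points with $|y(0)-\pi/2|\le A/\sqrt d$.
By Chebyshev's inequality for $\langle x(0),z\rangle$, they have probability at least $1-3/A^2$.
In both parts, we let $d\to\infty$ first and then let $A\to\infty$ and $\tau\to0$.
We use the inequality $(u+v)^2\ge u^2/2-v^2$.

\emph{Part (i).}
Put $\xi=\alpha-\pi/2$, and consider the path while $t\le1-\tau$ and
\begin{equation}\label{eq:region1}
|\xi(t)|\le\frac{2A}{\sqrt d}+\frac t8.
\end{equation}
For large $d$, this implies $\alpha\in[\pi/4,3\pi/4]$.
Since $y-\pi/2=-\pi t/2+(1-t)\xi$, the bounds \eqref{eq:psi} give
\[
\psi(y)-\psi(\alpha)\ge\frac{\pi^2t^2}{16}-\frac32\xi^2\ge\frac{t^2}2-\frac{12A^2}d.
\]
By \eqref{eq:kernel}, $R\ge\eps\,e^{(d-1)t^2/2-12A^2}$.
Comparing a minimizer $\mu$ of \eqref{eq:sphere-risk} with $z$, we obtain
\[
\phi(\dist(\mu,z))\le\frac{2\pi Lt}R\le\frac{2\pi L\,e^{12A^2}}{\eps\sqrt{d-1}}\to0.
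\]
Thus $\dist(\mu,z)=o(1)$, uniformly in time.

On the ball of radius $7\pi/8$ about $x$, the differential of $\log_x$ has norm less than $8$.
As $y\le3\pi/4$, every minimizer satisfies $|\log_x\mu-\log_xz|=o(1)$.
Now \eqref{eq:inclusion} gives
\[
|\dot\xi|=\frac{\big|\langle\log_xz-(1-t)\dot x,\ \log_xz/y\rangle\big|}{(1-t)^2}=o(1).
\]
For large $d$, this implies $|\xi(t)|\le A/\sqrt d+t/8$.
The path cannot reach the boundary of \eqref{eq:region1}, so that bound holds until time $1-\tau$.
Then $y(1-\tau)\le\pi\tau$, and \eqref{eq:speed} gives $\dist(x(1),z)\le3\pi\tau$.

\emph{Part (ii).}
Put $\chi=y-\pi/2$ and $B=A+2\pi+1$.
By \eqref{eq:speed}, $|\chi|\le(B-1)/\sqrt d$ up to time $d^{-1/2}$.
Consider the path while $d^{-1/2}\le t\le1-\tau$ and
\begin{equation}\label{eq:region2}
|\chi(t)|\le\frac B{\sqrt d}+\frac t8.
\end{equation}
If $\alpha\ge\pi$, then $R=0$.
Otherwise $\alpha-\pi/2=(\chi+\pi t/2)/(1-t)$, and \eqref{eq:psi} gives
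\[
\psi(y)-\psi(\alpha)\le\frac32\chi^2-\frac{\pi^2t^2}{16}\le\frac{3B^2}d.
\]
In both cases $R\le2\eps\,e^{3B^2}/\tau$ for large $d$.
Hence $R/t=O(\eps\sqrt d)\to0$ uniformly.

Comparing a minimizer of \eqref{eq:sphere-risk} with $x$ gives $G_t(\mu)-G_t(x)\le R\,\phi(\pi)$.
Lemma~\ref{lem:gap} with $\rho=\tau^2$ then forces $\dist(\mu,x)<\tau^2$ for large $d$.
The speed is therefore at most $\tau\le\frac18$.
The path cannot reach the boundary of \eqref{eq:region2}, so this speed bound holds until time $1-\tau$.
Using \eqref{eq:speed} on the first and last time intervals, we conclude that
\[
\dist(x(1),x(0))\le\frac{2\pi}{\sqrt d}+\tau+2\pi\tau.\qedhere
\]
\end{proof}

\end{document}
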